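# Matching the Change-Point Oracle on Every Segmentation: A Self-Exciting Procedure for Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is told the change-points of a non-stationary bandit can restart its algorithm at each of them. If the algorithm has regret $\rho(m)$ in $m$ steps, this oracle pays $\sum_i\rho(|I_i|)$ over the segments $I_1,\dots,I_M$. We show that an agent that is told nothing about the change-points attains the same bound up to a polylogarithmic factor in the horizon $T$, for all segmentations simultaneously. The base algorithm is a black box with any regular rate $\rho(m)\ge\sqrt m$, and the rewards within a segment may be stochastic or chosen by an oblivious adversary. The guarantee also holds on every time interval, at the price of a single additive $\rho(T)$, which is necessary. For adversarial $K$-armed bandits, we obtain regret $\tilde O(\sum_i\sqrt{K|I_i|})$. This is optimal for each segmentation up to logarithmic factors, and can be polynomially smaller than the best earlier bound $\tilde O(\sqrt{MKT})$. The main new ingredient is a self-exciting form of forced exploration.

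## 1 Introduction

In a multi-armed bandit, an agent repeatedly chooses an action and sees only the reward of that action. The best action often changes over time. The standard way to account for this is to divide the $T$ time steps into $M$ segments, unknown to the agent, and to compare the agent with the best action of each segment.

The natural reference point is an oracle that restarts a good algorithm at every change-point. The M-UCB algorithm of Cao, Wen, Kveton and Xie [10] imitates this oracle. It samples the $K$ arms uniformly during a fraction $\gamma$ of the steps, and restarts UCB when a two-sample test raises an alarm. Its regret is at most the oracle's regret, plus $\gamma T$ for exploration, plus a delay of order $K/\gamma$ *at each change-point*. For long stationary segments and large changes, tuning $\gamma$ with $M$ gives $O(\sqrt{MKT\log T})$. The authors also anticipate that other efficient algorithms could replace UCB.

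This raises a general question. Can the overhead always be absorbed into the oracle's worst-case bound, for every base algorithm and every placement of the change-points, even when the segments are not stationary?

Bounds in terms of $M$ do not answer this question, because changes may arrive in bursts. Take two arms and two long segments, separated by $T^{1/3}$ short segments of length $T^{1/3}$ on which the better arm alternates with a constant gap. The oracle pays $O(\sqrt T)$, whereas $\sqrt{MT}$ is of order $T^{2/3}$. Comparing with a sequence that switches much less often does not help, since that sequence itself loses order $T^{2/3}$.

Under full information, oracle bounds follow from *strong adaptivity*, which means regret $\tilde O(\sqrt{|I|})$ on every interval $I$. Under bandit feedback, strong adaptivity is impossible [11]: an agent with regret $\sqrt T$ can overlook an entire interval of length $\sqrt T$.

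We show that this price is paid only once, however many segments follow. Our procedure, Self-Exciting Monitoring (SEM), takes a base algorithm with regret rate $\rho$. On every interval $I$, and for every division of $I$ into segments on which the base algorithm works, its regret is
$$\tilde O\Big(\sum_{i=1}^M\rho(|I_i|)+\rho(T)\Big).$$
Over the whole horizon, the first term dominates the second. No condition is placed on the lengths of the segments or the sizes of the changes.

The difficulty is that adversarial rewards fluctuate within a segment, so finding a better action is no evidence of a change-point. Raising the exploration rate after every discovery can therefore be too costly. In SEM, each discovery earns a verified gain, and part of this gain pays for further exploration at all time scales. We prove that whenever the regret greatly exceeds the oracle bound, opportunities for discovery are clustered tightly enough for this process to sustain itself.

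The result concerns rates. The logarithmic factor is $\log^{10}T$, the constants are large, and we make no claim about practical performance.

Section 2 reviews related work, and Section 3 gives the model and the detector. Section 4 presents SEM, and Section 5 states the regret bound and outlines its proof. Section 6 gives applications and lower bounds, and Section 7 concludes. Appendix A contains the detailed proofs.

## 2 Literature Review

Passive algorithms forget old data at a preset rate. Examples are discounted and sliding-window UCB [12] and EXP3.S [1]. The latter attains $\tilde O(\sqrt{MKT})$ against adversarial rewards when $M$ is known. Active algorithms restart after a detection [10, 5, 15]. Gerogiannis et al. [13] extend this approach to general base algorithms, assuming stationary segments that are long enough for detection.

For stochastic rewards, Auer, Gajane and Ortner [2] remove both the detectability assumptions and the knowledge of $M$. Wei and Luo [22] give a black-box reduction for base algorithms that supply optimistic value estimates and tolerate small amounts of non-stationarity. Suk and Kpotufe [21] obtain a bound of the form $\tilde O(\sum_i\sqrt{K|I_i|})$ for $K$ arms. Their $I_i$ are phases in which some arm stays nearly optimal on all subintervals. An adversarial sequence can have very many such phases, so their result does not cover an arbitrary segmentation.

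For adversarial rewards and unknown $M$, Marinov and Zimmert [17] rule out $\tilde O(\sqrt{MKT})$ when the adversary is adaptive. Qian and Wei [19] give a positive result for oblivious deterministic losses, and Rumi et al. [20] treat unconstrained linear bandits. Bounds for all segmentations are known under full information [11, 18], and with a second query in each step [16, 7].

The closest work is that of Zhang [23], who obtains $O(\sqrt{MKT}\log^4T)$ for $K$ arms against an oblivious adversary without knowing $M$. Our result differs in three respects. It matches the oracle for each segmentation, it holds on every interval, and it accepts general action sets and base algorithms. Zhang's bound has fewer logarithmic factors.

Several of our ingredients have precedents. Paying for exploration with improvements over a reference learner, found on dyadic intervals, is due to Zhang [23]; see also [19]. Randomly scheduled fresh copies of an algorithm appear in [22]. Chains of weak learners come from online boosting [6], and [7] separates learning steps from recommendations to keep such a chain independent. Our detector is a CUSUM test with sleeping periods, in the spirit of [3], and our exploration rate resembles the intensity of a Hawkes process [14]. The main new steps are Lemmas 3 and 4.

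## 3 Problem Formulation

### 3.1 Non-Stationary Bandit

Let $\mathcal A$ be a set of actions. At each time $t\in[1,T]$, an outcome $\omega_t$ is drawn from an arbitrary distribution $f_t$, independently across time. The agent chooses $A_t\in\mathcal A$ and observes feedback determined by $(A_t,\omega_t)$. The feedback includes the reward $X_{A_t,t}\in[0,1]$. We write $\mu_t(a)=\mathbb E[X_{a,t}]$.

Piecewise-constant $f_t$ give the piecewise-stationary bandit. Point masses give the bandit with an oblivious adversary.

We assume that $T\ge2$ is a power of two; otherwise we round it up and stop early. Throughout, $L=1+\log_2T$.

### 3.2 Regret Minimization

A *benchmark* is a deterministic sequence $\mu_t^*\in[0,1]$. Examples are $\sup_a\mu_t(a)$, and $\mu_t(u_t)$ for a comparator sequence $(u_t)$. The regret on an interval $I$ is
$$\mathcal R(I)=\mathbb E\sum_{t\in I}\big(\mu_t^*-\mu_t(A_t)\big).$$

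The agent is given a base algorithm $\mathrm{BASE}(m)$ for each horizon $m$, together with its rate $\rho$. We require the rate to be *regular*: $\rho(1)\ge1$, $\rho(m)/\sqrt m$ is nondecreasing, and $\rho(m)/m$ is nonincreasing. An example is $Cm^{\alpha}$ with $C\ge1$ and $\alpha\in[1/2,1]$. With $\rho(0)=0$, a regular rate is nondecreasing and subadditive, and
$$\sqrt m\le\rho(m)\le\rho(n)\sqrt{m/n}\qquad(m\le n).\tag{1}$$

### 3.3 Sequential Detection of an Improvement

Suppose that a *baseline action* $b_t$ is supplied at each step. A *probe* runs for at most $n$ steps and tries to gain $h$ over this baseline. Set $\Lambda=10^7L^4$. A pair $(n,h)$ of powers of two in $[1,T]$ is *valid* if
$$4\rho(n)\le h\le\min\{n,\Lambda\rho(T)\}.$$
For a valid pair, define
$$p=\frac{\rho(n)^2}{h^2},\quad v=ph,\quad m=\lfloor16pn\rfloor,\quad\theta=180L^2v,\quad\kappa=200L^2v .$$
By (1), we have $p\le1/16$, $1\le pn\le v^2$, $1\le n/h\le v$ and $\rho(m)\le4v$.

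> **Algorithm 1: Probe$(n,h)$**
>
> Start a fresh copy of $\mathrm{BASE}(m)$ and let $s$ be its first action. Set $Y=0$. The detector starts asleep. Repeat for $n$ steps:
>
> 1. Toss a coin with heads probability $1/h$. If it shows heads and the detector is asleep, wake the detector and set $Z=0$. *Recommend* $s$ if the detector is awake, and the baseline action otherwise.
> 2. Draw $\xi$, equal to $1,2,3,4$ with probabilities $p,p,\frac14,\frac14$, and to $0$ otherwise. *Play* $s$ if $\xi=1$, or if $\xi=3$ and the detector is awake. Otherwise play the baseline action. Let $X$ be the reward.
> 3. If $\xi=1$, add $X$ to $Y$, pass the feedback to the copy, and let $s$ be its next action. (Once the copy has used its $m$ steps, $s$ stays fixed.) If $\xi=2$, subtract $X$ from $Y$.
> 4. If the detector is awake, add $X$ to $Z$ when $\xi=3$, and subtract $X$ from $Z$ when $\xi=4$. Then stop with **success** if $Z\ge h$, and put the detector to sleep if $Z<0$.
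> 5. Stop if $|Y|>\theta$.

The statistic $Y$ limits the cost of training the copy. The statistic $Z$ detects and collects its gains. We will see that the expected cost of a probe is at most $\kappa$.

## 4 SEM Algorithm

SEM has two further components. A *monitor* decides when to launch probes. A *chain* of monitors then turns small improvements into small regret.

A monitor counts only the steps assigned to it. It divides these steps into consecutive *windows* $w=0,1,\dots$ of length $n$. For $0\le j<L$, let $N_j(w)$ be the number of successes in windows $w'<w$ with $\lfloor w'/2^j\rfloor\ge\lfloor w/2^j\rfloor-1$. This count includes all earlier successes within distance $2^j$, and none at distance $2^{j+1}$ or more. Define
$$q_*=\frac{n\rho(T)}{\kappa T},\qquad D=\frac{h}{4L\kappa},\qquad\bar k=\Big\lfloor\frac{32L}{q_*}\Big\rfloor,$$
$$q_w=\min\Big\{1,\ q_*+D\sum_{j=0}^{L-1}2^{-j}\min\{N_j(w),\bar k\}\Big\}.\tag{2}$$

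> **Algorithm 2: Monitor**
>
> 1. Draw $(n,h)$ uniformly from the $L^2$ pairs of powers of two in $[1,T]$.
> 2. If the pair is valid, then at the start of each window $w$, draw $U_w$ uniformly from $[0,1]$ and launch Probe$(n,h)$ if $U_w\le q_w$.
> 3. Whenever no probe is running, play and recommend the baseline action.

The background rate $q_*$ costs at most $\rho(T)$ in total. Each success adds at most $2LD$ expected launches, which cost at most $h/2$, half of what the success earned. The cap $\bar k$ prevents large old gains from being spent on a later quiet interval.

For the chain, set
$$\varepsilon=\frac1{12000L^3},\qquad Q=1+\lceil4L/\varepsilon\rceil,\qquad\pi_r=\frac\varepsilon4\Big(1+\frac\varepsilon2\Big)^{r-Q}.$$
Then $\sum_{r=1}^Q\pi_r\le1$ and $\pi_1\le1/T$.

> **Algorithm 3: Self-Exciting Monitoring (SEM)**
>
> Start $Q$ monitors with independent randomness. At each time $t$:
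>
> 1. Let $b_t^0$ be a fixed action. For $r=1,\dots,Q$, let $b_t^r$ be the recommendation of monitor $r$ when its baseline action is $b_t^{r-1}$.
> 2. Draw an owner $O_t$, equal to $r\in[1,Q]$ with probability $\pi_r$, and to $0$ otherwise.
> 3. If $O_t=0$, play $b_t^Q$. If $O_t=r\ge1$, let monitor $r$ play one step with baseline action $b_t^{r-1}$. No other monitor is updated.

A monitor prepares each step immediately after finishing its previous one, and prepares its first step at initialization. Preparation consists of any launch decision that is due and line 1 of Algorithm 1. Hence all the $b_t^r$ are determined before $O_t$ is drawn. Note also that monitor $r$ is unaffected by the monitors above it.

SEM stores $O(L^4)$ copies of the base algorithm and $O(L^5)$ further numbers. It makes at most one base update and one base initialization per step.

## 5 Near Optimality of SEM

Let an interval $I\subseteq[1,T]$ be divided into consecutive segments $I_1,\dots,I_M$. We assume only that the base algorithm works inside each of these segments.

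**Assumption 1.** For every $m\le T$ and all times $t_1<\dots<t_k$ in one segment, with $k\le m$, the actions $a_1,\dots,a_k$ of $\mathrm{BASE}(m)$ run at these times satisfy
$$\mathbb P\Big(\max_{l\le k}\sum_{j=1}^l\big(\mu^*_{t_j}-\mu_{t_j}(a_j)\big)\le\rho(m)\Big)\ge\frac12 .$$

Section 6.1 shows that this follows from an expected regret bound for stationary rewards, and from a high-probability bound for adversarial rewards.

**Theorem 1.** *There is an absolute constant $C$ such that, for every benchmark, every interval $I$ and every segmentation of $I$ satisfying Assumption 1, SEM has*
$$\mathcal R(I)\le CL^{10}\Big(\underbrace{\sum_{i=1}^M\rho(|I_i|)}_{(a)}+\underbrace{\rho(T)}_{(b)}\Big).$$
*In particular, $\mathcal R([1,T])\le2CL^{10}\sum_{i=1}^M\rho(|I_i|)$.*

Term (a) is the bound of the oracle that restarts at the change-points. Term (b) covers the background exploration and a single detection delay. The algorithm does not depend on the benchmark, the interval or the segmentation.

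**Corollary 1.** *For $K$ arms, one algorithm, depending only on $K$ and $T$, has the following property. For every reward table in $[0,1]^{K\times T}$, every segmentation $I_1,\dots,I_M$ of every interval, and all arms $k_1,\dots,k_M$,*
$$\mathbb E\sum_{i=1}^M\sum_{t\in I_i}\big(X_{k_i,t}-X_{A_t,t}\big)=O\Big(L^{10}\sqrt{\log(KT)}\Big(\sum_{i=1}^M\sqrt{K|I_i|}+\sqrt{KT}\Big)\Big).$$

On the example of Section 1, this bound is $\tilde O(\sqrt T)$.

**Remark 1 (The delay is paid once).** Run SEM with horizon $T_0$ and restart it every $T_0$ steps. An interval $I$ meets at most $|I|/T_0+2$ epochs, and each epoch contains at most two cut segments. Applying Corollary 1 in each epoch, with $\gamma=\sqrt{K/T_0}$, gives
$$\mathcal R(I)=\tilde O\Big(\sum_i\sqrt{K|I_i|}+\gamma|I|+\frac K\gamma\Big).$$
This has the shape of the M-UCB bound [10, Theorem 1], with a gap-free oracle term and with $K/\gamma$ in place of $MK/\gamma$.

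### 5.1 Proof Outline of Theorem 1

Write $\Psi=\sum_i\rho(|I_i|)+\rho(T)$. We first study one monitor on its own clock, for at most $T$ steps, with deterministic baseline actions $b_t$. In Lemmas 1–4, $I$ is an interval of this clock, $A_t$ is the action played by the monitor, and $b_t'$ is its recommendation.

Let $g_t=\mu_t^*-\mu_t(b_t)$ on $I$, let $g_t=0$ elsewhere in $[1,T]$, and let $G(J)=\sum_{t\in J}g_t$. A window $J$ is *promising* for $(n,h)$ if it lies in one segment, $G(J)\ge20h$, and $G(J')\ge-160L^2h$ for every prefix $J'$ of $J$.

**Lemma 1 (Probability of a successful probe).** *For a valid pair, a probe launched in a promising window succeeds with probability at least $1/6$.*

Next, we show that the monitor pays for its own exploration, whatever the rewards are.

**Lemma 2 (Cost of monitoring).** *Fix a valid pair. Let $N_{\rm s}$ be the number of successes in windows contained in $I$, and let $\beta_h=2h+3500L^3\rho(T)$. Then*
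$$\mathbb E\sum_{t\in I}\big(\mu_t(A_t)-\mu_t(b_t)\big)\ge-\beta_h,\qquad\mathbb E\sum_{t\in I}\big(\mu_t(b_t')-\mu_t(b_t)\big)\ge2h\,\mathbb E[N_{\rm s}]-4\beta_h .$$

The central step shows that rule (2) finds a constant fraction of any sufficiently clustered set of opportunities.

**Lemma 3 (Cascade of successes).** *Fix a valid pair, and fix for every window whether its probe would succeed if launched. Let $w_1<\dots<w_N$ be any windows in which it would succeed, and let $\lambda=32\sqrt{L^3/D}$. The expected number of these windows in which a probe is launched is at least*
$$\frac N4-\frac NT-\frac{4L}{q_*}-\lambda\sum_{i=1}^{N-1}\sqrt{w_{i+1}-w_i}.$$

**Remark 2.** The square root has a simple explanation. After $k$ successes within $d$ windows, the launch rate is of order $k/d$. Another $k$ opportunities at a similar distance are then noticed if $k^2/d$ is large. The proof applies this reasoning recursively at all scales.

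Finally, large regret forces such a clustered set to exist. For a family $\mathcal F$ of disjoint intervals, define its *spread* as $S(\mathcal F)=\sum_i\rho(d_i)$, where the $d_i$ are the distances between the left endpoints of consecutive members. By subadditivity, removing members does not increase the spread.

**Lemma 4 (Large regret yields clustered windows).** *If $G(I)\ge17\Lambda L\Psi$, then there are a valid pair $(n,h)$ and a family $\mathcal F$ of promising windows such that $|\mathcal F|h\ge G(I)/(480L)$, and*
$$h\ge\Lambda\rho(T)/40\qquad\text{or}\qquad S(\mathcal F)\le160L|\mathcal F|h/\Lambda .$$

Together, these lemmas show that a monitor removes a fraction $\varepsilon$ of its baseline's regret, up to an additive $O(L^3\Psi)$. Along the chain, the share of steps grows only by the factor $1+\varepsilon/2$. Thus the monitors with poor baselines own very few steps, and every monitor contributes $\tilde O(\Psi)$. Appendix A.5 gives the details.

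## 6 Applications and Lower Bounds

### 6.1 Base Algorithms

**Stationary segments.** Suppose that $f_t$ is constant on each segment and $\mu_t^*=\sup_a\mu_t(a)$. Suppose also that $\mathrm{BASE}(m)$ has expected regret at most $\rho(m)/2$ on each of these stationary problems. The summands in Assumption 1 are nonnegative, so the assumption follows from Markov's inequality.

Thus any stationary algorithm with such a bound can be used, whether or not it is optimistic. By taking actions to be policies, this includes contextual bandits and episodic reinforcement learning with returns in $[0,1]$.

**Adversarial segments.** Suppose that the reward functions are deterministic and belong to a class containing a constant function. Suppose that, on every sequence from the class, $\mathrm{BASE}(m)$ has regret at most $\rho(m)$ against any fixed action with probability at least $1-1/(2m)$.

To control a prefix, pad it with the constant function, which adds no regret. A union bound over prefixes then gives Assumption 1 for every comparator that is constant on each segment. This applies, for example, to the high-probability algorithms for linear bandits [4] and convex bandits [9].

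*Proof of Corollary 1.* Suitably tuned EXP3.P has regret at most $5.15\sqrt{Km\ln(K/\delta)}$ with probability at least $1-\delta$ [8, Section 3.2]. Take $\delta=1/(2T)$ and apply Theorem 1. ∎

### 6.2 Necessity of Both Terms

The following facts are standard. Part (ii) uses the argument of [12, 11].

**Proposition 1.** *Consider any agent for $K\ge2$ arms, with benchmark $\max_k\mu_t(k)$.*

*(i) For every segmentation of $[1,T]$, even one known to the agent, some instance that is stationary on each segment forces regret $\Omega(\sum_i\min\{|I_i|,\sqrt{K|I_i|}\})$.*

*(ii) Suppose that the agent has regret at most $\gamma T$ when arm 1 always pays $1/2$ and all other arms pay $0$. If $\ell=\lfloor(K-1)/(8\gamma)\rfloor$ lies in $[1,T]$, then some instance with at most three stationary segments forces regret $\ell/4$ on a segment of length $\ell$.*

*Proof.* (i) The proof of [1, Theorem 5.1] gives a prior on Bernoulli instances that forces regret $\Omega(\min\{m,\sqrt{Km}\})$ in $m$ steps. Draw an independent instance for each segment.

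(ii) Arms $2,\dots,K$ receive at most $2\gamma T$ pulls in expectation, and there are at least $T/(2\ell)$ disjoint blocks of length $\ell$. So some arm $k\ne1$ receives at most $4\gamma\ell/(K-1)\le1/2$ expected pulls in some block. Raise its reward to $1$ on that block. With probability at least $1/2$, the agent never pulls it there and loses at least $\ell/2$. ∎

Part (i) shows that term (a) is optimal up to logarithmic factors for each segmentation with lengths at least $K$. Shorter segments can be treated the same way up to the trivial cap $|I_i|$ in the lower bound, but we do not claim a match for them.

Part (ii), with $\gamma=\tilde\Theta(\sqrt{K/T})$, shows that term (b) is needed on short intervals. It also shows that the requirement $\rho(m)\ge\sqrt m$ cannot be dropped, since on these noiseless instances the oracle pays at most $3K$. Finally, [17] shows that Corollary 1 fails against adaptive adversaries.

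## 7 Conclusion

For any bandit algorithm with a regular regret rate, the bound obtained by restarting at the change-points can be attained without knowing them, up to a polylogarithmic factor. This holds for all segmentations at once, for stochastic and oblivious adversarial rewards. The obstruction to strong adaptivity under bandit feedback amounts to one additive term per interval.

It remains open whether $O(\sum_i\sqrt{K|I_i|})$ is attainable without logarithmic factors, and whether a practical procedure can offer the same guarantee.

# Appendices

## A Detailed Proofs of Theorem 1

Within a window, let $s_t$ be the value of $s$ at the start of step $t$, and put
$$\Delta_t=\mu_t(s_t)-\mu_t(b_t),$$
$$y_t=\mathbb I\{\xi_t=1\}X_{s_t,t}-\mathbb I\{\xi_t=2\}X_{b_t,t},\qquad z_t=\mathbb I\{\xi_t=3\}X_{s_t,t}-\mathbb I\{\xi_t=4\}X_{b_t,t}.$$
We define these variables on the whole window, as if the probe were launched and never stopped. They do not depend on the wake-up coins or on the $U_w$. Given everything before $\xi_t$ and $\omega_t$ are drawn, $y_t$ has mean $p\Delta_t$ and $z_t$ has mean $\Delta_t/4$.

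By (1) and validity, we also have
$$\frac h{q_*}=\frac{200L^2\rho(n)^2T}{n\rho(T)}\le200L^2\rho(T),\qquad\kappa\le50L^2\rho(T).\tag{3}$$

### A.1 Proof of Lemma 1

Number the steps of the window $1,\dots,n$, and let $e_t=\mu_t^*-\mu_t(s_t)=g_t-\Delta_t$.

By Markov's inequality, at most $m$ steps have $\xi_t=1$ with probability at least $15/16$. Given the $\xi_t$, these steps form a deterministic subset of one segment. Hence Assumption 1 shows that, with probability at least $15/32$,
$$\sum_{t\le u}\mathbb I\{\xi_t=1\}e_t\le\rho(m)\le4v\qquad\text{for all }u\le n.$$

The martingales
$$\sum_{t\le u}(\mathbb I\{\xi_t=1\}-p)e_t,\qquad\sum_{t\le u}(y_t-p\Delta_t),\qquad\sum_{t\le u}(z_t-\Delta_t/4)$$
have variances at most $v^2$, $2v^2$ and $n/2\le h^2/32$, respectively. By Kolmogorov's maximal inequality, their absolute values stay at most $4v$, $6v$ and $h$, except with total probability at most $\frac1{16}+\frac1{16}+\frac1{32}$.

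Write $P_u=\sum_{t\le u}z_t$. With probability at least $5/16$, we therefore have, for all $u\le n$,
$$\sum_{t\le u}\Delta_t\ge\sum_{t\le u}g_t-8h,\qquad\Big|\sum_{t\le u}(y_t-p\Delta_t)\Big|\le6v,\qquad\Big|P_u-\frac14\sum_{t\le u}\Delta_t\Big|\le h .$$

Fix a realization with these properties. Since the window is promising, $P_n\ge(20h-8h)/4-h=2h$. Let $u^*$ be the first step with $P_{u^*}\ge2h$. For $u\le u^*$ we have $P_u\le3h$, and so $\sum_{t\le u}\Delta_t\le16h$. Consequently,
$$-(160L^2+14)v\le\sum_{t\le u}y_t\le22v\qquad(u\le u^*).$$
Line 5 of Algorithm 1 therefore does not stop the probe up to step $u^*$.

For $k=1,\dots,h$, let $\tau_k$ be the last $u\in[0,u^*)$ with $P_u<k$. Increments are at most $1$, so $P_{\tau_k}\in[k-1,k)$ and the $\tau_k$ are distinct.

Suppose that the coin at step $\tau_k+1$ shows heads and the probe has not yet succeeded. The detector is then awake in that step, with $Z\ge0$ before its update. After each step $u\in(\tau_k,u^*]$, until the probe succeeds, we have $Z\ge P_u-P_{\tau_k}>0$. Since $P_{u^*}-P_{\tau_k}>h$, the probe succeeds by step $u^*$.

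The coins are independent of the fixed realization, so one of these $h$ coins shows heads with probability at least $1-1/e$. Finally, $\frac5{16}(1-1/e)>\frac16$. ∎

### A.2 Proof of Lemma 2

Let $F_z$ be the expected sum of $z_t$ over the steps of $I$ at which a probe is running with its detector awake. Let $F_y$ be the expected sum of $y_t$ over the steps of $I$ at which a probe is running. Both conditions are determined before $\xi_t$ is drawn. The two expectations in the lemma therefore equal $F_y+F_z$ and $4F_z$.

Consider a launched window contained in $I$. Its contribution to the $y$-sum is at least $-\theta-1$. Each awake period contributes at least $-1$ to the $z$-sum, and a successful one contributes at least $h$. The expected number of awake periods is at most $n/h$, and $\theta+1+n/h\le\kappa$.

At most two other windows meet $I$. A probe that is running when $I$ begins has $Y\le\theta$, and has $Z<h$ if its detector is awake. Each of these two windows thus loses at most $2\theta+1$ in the $y$-sum, and at most $h+1+n/h$ in expectation in the $z$-sum. The total is at most $2\kappa+h$.

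Let $N_{\rm l}$ be the number of launched windows contained in $I$. We have shown that
$$\min\{F_z,F_y+F_z\}\ge h\,\mathbb E[N_{\rm s}]-\kappa\,\mathbb E[N_{\rm l}]-4\kappa-2h.\tag{4}$$

Fix $j$ and sum over the windows $w$ contained in $I$. Successes before the first of these windows affect at most $2^{j+1}$ of the counts $N_j(w)$. Each later success is counted at most $2^{j+1}$ times. Hence
$$\sum_w2^{-j}\min\{N_j(w),\bar k\}\le2\bar k+2N_{\rm s}.$$
There are at most $T/n$ windows, so (2) and (3) give
$$\kappa\,\mathbb E[N_{\rm l}]=\kappa\,\mathbb E\sum_wq_w\le\rho(T)+\frac h2\big(\bar k+\mathbb E[N_{\rm s}]\big)\le3201L^3\rho(T)+\frac h2\mathbb E[N_{\rm s}].$$
Substituting into (4) and using (3) yields $\min\{F_z,F_y+F_z\}\ge\frac h2\mathbb E[N_{\rm s}]-\beta_h$. Both claims follow. ∎

### A.3 Proof of Lemma 3

If $q_*\ge1$, every window is launched. Assume that $q_*<1$, so that $\bar k\ge16L/q_*$.

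Call an index $i$ *caught* if window $w_i$ is launched. For a block of indices $[i,j]$, let $C(i,j)$ be the number of caught indices in it. Define
$$\phi(i,j)=\lambda\sum_{x=i}^{j-1}\sqrt{w_{x+1}-w_x},\qquad\alpha_\ell=1-\frac\ell{2L}\quad(0\le\ell\le L).$$

We use the following consequence of (2). If at least $k'$ successes occur in the $d$ windows before $w$, where $k'\le\bar k$, then
$$q_w\ge\min\{1,Dk'/(2d)\}.\tag{5}$$
To see this, keep only the term of (2) whose scale is the power of two in $[d,2d)$.

**Step 1: Seeds.** Call $x\in[i,j]$ an *$\ell$-seed* of the block if $\phi(x,y)\le\alpha_\ell(y-x)$ for all $y\in[x,j]$. The index $j$ is always a seed. For every seed $x$, the usual rising-sun argument gives
$$\alpha_\ell\cdot\#\{\text{non-seeds in }[i,x)\}\le\phi(i,x).\tag{6}$$

Indeed, a non-seed $u<x$ has some $y>u$ with $\phi(u,y)>\alpha_\ell(y-u)$. If $y>x$, subtracting the seed inequality for $x$ shows that $y=x$ also works. So we may take $y\le x$. Take the first non-seed $u$, cover $[u,y)$, and repeat from $y$. The resulting intervals are disjoint and cover all the non-seeds before $x$. Summing their inequalities proves (6).

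**Step 2: A good event.** Let $\mathcal E$ be the event that the following holds for every block, every $\ell\in[1,L]$ and every integer $k\ge1$: if the block has at least $k$ $\ell$-seeds, then one of the first $k$, say $x$, has $U_{w_x}\le4L/k$.

The seeds are deterministic. There are at most $T^3L\le2^{4L}$ nontrivial requirements, and each fails with probability at most $e^{-4L}$. Thus $\mathbb P(\mathcal E)\ge1-1/T$. Steps 3 and 4 take place on $\mathcal E$.

**Step 3: Induction over scales.** We prove the following claim by induction on $\ell$.

*Claim.* Let $[i,j]$ have at most $\min\{2^\ell,\bar k\}$ indices, and let $k\ge1$ be an integer. If $q_{w_y}\ge\min\{1,4L/k\}$ for all $y\in[i,j]$, then
$$C(i,j)\ge\alpha_\ell(j-i+1)-(k-1)-\phi(i,j).\tag{7}$$

For $\ell=0$, the single index is caught if $k=1$, and the right side of (7) is nonpositive if $k\ge2$.

Let $\ell\ge1$. If no $\ell$-seed is caught, then $\mathcal E$ implies that there are at most $k-1$ seeds. By (6) with $x=j$, the right side of (7) is again nonpositive.

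Otherwise, let $x$ be the first caught seed. At most $k-1$ seeds precede it, so (6) gives
$$\alpha_\ell(x-i)\le k-1+\phi(i,x).\tag{8}$$
Divide $(x,j]$ into the nonempty blocks
$$B_s=[x+2^s,\,j_s],\qquad j_s=\min\{j,\,x+2^{s+1}-1\},\qquad s=0,1,\dots$$
Each has at most $2^{\ell-1}$ indices. Put $j_{-1}=x$. We show by a second induction, on $s$, that
$$C(x,j_s)\ge\Big(\alpha_\ell+\frac1{4L}\Big)(j_s-x+1)-\phi(x,j_s).\tag{9}$$

The case $s=-1$ holds because $x$ is caught. Suppose that (9) holds up to $s-1$ and that $B_s$ is nonempty. Then $j_{s-1}-x+1=2^s$. Since $x$ is a seed, (9) gives $C(x,j_{s-1})\ge2^s/(4L)$. The seed property also gives, for $y\in B_s$,
$$w_y-w_x\le\big(\phi(x,y)/\lambda\big)^2\le4^{s+1}/\lambda^2 .$$
Since $2^s\le\bar k$ and $D\lambda^2=1024L^3$, inequality (5) yields
$$q_{w_y}\ge\min\Big\{1,\frac{32L^2}{2^s}\Big\}\ge\min\Big\{1,\frac{4L}{k_s}\Big\},\qquad k_s=\Big\lceil\frac{2^s}{8L}\Big\rceil .$$

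We may therefore apply the claim for $\ell-1$ to $B_0,\dots,B_s$, with $k_0,\dots,k_s$. This gives
$$C(x,j_s)\ge1+\alpha_{\ell-1}(j_s-x)-\sum_{s'=0}^s\frac{2^{s'}}{8L}-\phi(x,j_s).$$
The sum is at most $2^s/(4L)\le(j_s-x+1)/(4L)$. As $\alpha_{\ell-1}=\alpha_\ell+1/(2L)\le1$, this proves (9). Combining (8) with (9) at $j_s=j$ proves (7).

**Step 4: Conclusion.** Divide $[1,N]$ into at most $N/\bar k+1$ blocks of at most $\bar k$ indices. Apply the claim to each, with $\ell=L$ and $k=\lceil4L/q_*\rceil$. On $\mathcal E$,
$$C(1,N)\ge\frac N2-\Big(\frac N{\bar k}+1\Big)\frac{4L}{q_*}-\phi(1,N)\ge\frac N4-\frac{4L}{q_*}-\phi(1,N).$$
The complement of $\mathcal E$ lowers the expectation by at most $N/T$. ∎

### A.4 Proof of Lemma 4

Treat the parts of $[1,T]$ before and after $I$ as two extra segments, on which $g_t=0$. The sum of $\rho$ over all segment lengths is then at most $2\Psi$. A *dyadic interval* is a set $[wn+1,(w+1)n]\subseteq[1,T]$ with $n$ a power of two. There are $L$ possible lengths. Put $H=\Lambda\rho(T)$.

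**Step 1: A clustered family.** Call a dyadic interval $J$ *mixed* if it is not contained in one segment. Call it *rich* if it is contained in one segment and $G(J)\ge\Lambda\rho(|J|)$.

Starting from $[1,T]$, recursively halve every mixed or rich interval. Singletons are neither mixed nor rich, so the process ends. Let $W$ be the sum of $\rho(|J|)$ over the halved intervals. Every final interval has $G(J)<\Lambda\rho(|J|)$, and is either $[1,T]$ or half of a halved interval. Hence $G(I)\le\Lambda(\rho(T)+2W)$. By the hypothesis on $G(I)$,
$$W\ge8L\Psi\qquad\text{and}\qquad W\ge G(I)/(3\Lambda).$$

Each segment meets at most two mixed intervals of a given length. By subadditivity, the mixed intervals contribute at most $4L\Psi\le W/2$ to $W$. So for some length $n$, the family $\mathcal F$ of halved rich intervals of length $n$ satisfies $|\mathcal F|\rho(n)\ge W/(2L)$.

For two consecutive members of $\mathcal F$, consider the smallest dyadic interval containing both. It was halved, and its length is at least the distance between their left endpoints. Its midpoint separates the two members, so different consecutive pairs give different intervals. Therefore
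$$S(\mathcal F)\le W\le2L|\mathcal F|\rho(n).$$

With $\sigma=\Lambda\rho(n)$, the triple $(n,\sigma,\mathcal F)$ has the following properties.

1. The members of $\mathcal F$ are dyadic intervals of length $n$. Each lies in one segment and has $G(J)\ge\sigma$.
2. $\Lambda\rho(n)\le\sigma\le2H$ and $|\mathcal F|\sigma\ge G(I)/(6L)$.
3. Either $\sigma\ge H$ or $S(\mathcal F)\le2L|\mathcal F|\sigma/\Lambda$.

**Step 2: Removing large early losses.** Call $J\in\mathcal F$ *bad* if some prefix $J'$ of $J$ has $G(J')<-4L^2\sigma$. The remaining suffix then has $G>4L^2\sigma$, and it is a disjoint union of at most $L$ dyadic intervals. Suppose that more than half of the members are bad. We construct a new triple $(n',\sigma',\mathcal F')$ with properties 1–3, with $n'\le n$ and $|\mathcal F'|\sigma'\ge2|\mathcal F|\sigma$.

*Case $2L\sigma\le H$.* Put $\sigma'=4L\sigma$. In each bad member, choose one dyadic subinterval with $G\ge\sigma'$. Let $\mathcal F'$ consist of the chosen intervals of the most common length. Then $|\mathcal F'|\ge|\mathcal F|/(2L)$, so $|\mathcal F'|\sigma'\ge2|\mathcal F|\sigma$. Passing to subintervals replaces a distance $d\ge n$ by at most $d+n\le2d$, and so $S(\mathcal F')\le2S(\mathcal F)$. Since $\sigma<H$, the spread bound in property 3 held for $\mathcal F$, and it therefore holds for $\mathcal F'$.

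*Case $2L\sigma>H$.* Put $\sigma'=H$. In each bad member, start from the at most $L$ dyadic pieces of its suffix, and recursively halve every interval with $G\ge H$. If $x$ intervals are halved, then at most $L+x$ final intervals remain, each with $G<H$. Thus
$$x\ge4L^2\sigma/H-L\ge2L^2\sigma/H.$$
Among the intervals halved in all bad members, let $\mathcal F'$ consist of those of the most common length. Then $|\mathcal F'|H\ge L|\mathcal F|\sigma\ge2|\mathcal F|\sigma$.

In both cases, properties 1–3 hold for the new triple. Property 1 implies $|\mathcal F|\sigma\le T$. After finitely many repetitions, at least half of the members are therefore not bad.

**Step 3: Choice of $h$.** Discard the bad members, and let $h$ be the power of two in $(\sigma/40,\sigma/20]$. Property 2 and $\sigma\le n$ show that $(n,h)$ is valid. The remaining members have positive $G$, so they lie in $I$, and they are promising. The final value of $|\mathcal F|h$ is at least $1/80$ of the last value of $|\mathcal F|\sigma$. Properties 2 and 3 now give the lemma. ∎

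### A.5 Proof of Theorem 1

**Step 1: One monitor.** In the setting of Section 5.1, we show that there is an absolute constant $C_1\ge1$ such that, with $\beta=C_1L^3\Psi$,
$$\mathbb E\sum_{t\in I}\big(\mu_t^*-\mu_t(A_t)\big)\le G(I)+\beta,\qquad\mathbb E\sum_{t\in I}\big(\mu_t^*-\mu_t(b_t')\big)\le(1-\varepsilon)G(I)+\beta.\tag{10}$$
The expectations now include the draw of $(n,h)$.

An invalid pair plays and recommends the baseline. Valid values of $h$ are powers of two no larger than $\Lambda\rho(T)$, so
$$\mathbb E\big[\beta_h\mathbb I\{\text{valid}\}\big]\le4\Lambda\rho(T)/L+3500L^3\rho(T)=O(L^3\rho(T)).$$
Lemma 2 thus gives the first inequality in (10). It also gives the second when $G(I)<17\Lambda L\Psi$, because $17\varepsilon\Lambda L\Psi=O(L^2\Psi)$.

Otherwise, take $(n,h)$ and $\mathcal F$ from Lemma 4, and condition on the monitor drawing this pair. We claim that
$$h\,\mathbb E[N_{\rm s}]\ge\frac{|\mathcal F|h}{48}-801L^3\rho(T).\tag{11}$$
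If $h\ge\Lambda\rho(T)/40$, then $q_*\ge1$ by (3). Every window is launched, and (11) follows from Lemma 1.

In the other case, condition on the potential outcomes of the probes in all windows. These are independent of the $U_w$. Apply Lemma 3 to those members $w_1<\dots<w_N$ of $\mathcal F$ whose probes would succeed. We have $hN\le T$, and Lemma 1 gives $\mathbb E[N]\ge|\mathcal F|/6$. Moreover, $\lambda h=32\sqrt{800}\,L^3\rho(n)$. By (1),
$$\lambda h\sum_i\sqrt{w_{i+1}-w_i}\le1000L^3\sum_i\rho\big(n(w_{i+1}-w_i)\big)\le1000L^3S(\mathcal F)\le\frac{160000L^4}{\Lambda}|\mathcal F|h\le\frac{|\mathcal F|h}{48}.$$
Also, $4Lh/q_*\le800L^3\rho(T)$ by (3). Multiplying the bound of Lemma 3 by $h$ and averaging proves (11).

For this pair, (11) and Lemma 4 give
$$2h\,\mathbb E[N_{\rm s}]\ge\frac{G(I)}{11520L}-1602L^3\rho(T).$$
The pair is drawn with probability $L^{-2}$. Averaging Lemma 2 over all pairs proves the second inequality in (10).

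**Step 2: The chain.** We return to the real clock, and define $\Psi$ and $\beta$ from the real segment lengths. Let
$$\Gamma_r=\mathbb E\sum_{t\in I}\big(\mu_t^*-\mu_t(b_t^r)\big),\qquad x_r=\pi_r\Gamma_{r-1},$$
where $\pi_{Q+1}$ is given by the same formula as the other $\pi_r$.

Fix $r\in[1,Q]$. Condition on all the owners $O_t$, on the internal randomness of monitors $1,\dots,r-1$, and on the outcomes at the steps those monitors own. The baseline of monitor $r$ is then deterministic. The outcomes at its own steps remain independent, with their original laws.

The steps of monitor $r$ that lie in $I$ form an interval of its clock. The induced segments satisfy Assumption 1 and are no longer than the original ones. Hence (10) applies, with the present $\beta$.

Now remove the conditioning. Since $O_t$ is independent of $(b_t^{r-1},b_t^r)$, we obtain
$$\mathbb E\sum_{t\in I:\,O_t=r}\big(\mu_t^*-\mu_t(A_t)\big)\le x_r+\beta,\qquad\pi_r\Gamma_r\le(1-\varepsilon)x_r+\beta .$$
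The second inequality gives
$$x_{r+1}\le(1+\varepsilon/2)\big((1-\varepsilon)x_r+\beta\big).$$
Since $x_1\le\pi_1T\le1$, induction yields $x_r\le4\beta/\varepsilon$ for all $r\le Q+1$. In particular, $\Gamma_Q\le16\beta/\varepsilon^2$.

The steps with $O_t=0$ contribute $\mathbb P(O_1=0)\,\Gamma_Q$ to the regret. Adding the contributions of the monitors,
$$\mathcal R(I)\le Q\Big(\frac{4\beta}\varepsilon+\beta\Big)+\frac{16\beta}{\varepsilon^2}=O\Big(\frac{L\beta}{\varepsilon^2}\Big)=O(L^{10}\Psi).$$
When $I=[1,T]$, subadditivity gives $\rho(T)\le\sum_i\rho(|I_i|)$, which proves the last statement of the theorem. ∎
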